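\documentclass[preprint,12pt]{elsarticle}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sd}[1][d-1]{\mathbb{S}^{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\tr}{^\top}
\newcommand{\U}{\mathcal U}
\newcommand{\UH}{\mathcal U^{\mathfrak H}}
\DeclareMathOperator{\trdeg}{trdeg}

\begin{document}

\begin{frontmatter}

\title{Identifying axial symmetry from random projections: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Cholaquidis, Fraiman, Hern\'andez-Banadik and Nagy: for a planar law satisfying Carleman's condition, two random directions almost surely separate the axes of symmetry from all other axes. The proof rests on one observation: a false axis would force a polynomial relation between the slopes of the two directions, with coefficients in the countable field generated by the moments. The same argument shows that $d$ directions suffice in $\RR^d$, as those authors conjectured. This number is optimal, and consistency of their estimator for the true axes follows in every dimension.
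\end{abstract}

\begin{keyword}
axial symmetry \sep random projections \sep Cram\'er--Wold theorem \sep algebraic independence

\MSC[2020] 62H05 \sep 60E10 \sep 62G05
\end{keyword}

\end{frontmatter}

\section{Introduction}

Axial symmetry is one of several ways of extending the symmetry of a real random variable to higher dimensions; see \cite{Serfling} for a survey of multivariate symmetry. In applications such as chest radiography \cite{Hogeweg}, the axis is unknown and has to be recovered from data.

A given axis can be checked with a single projection. By the sharp Cram\'er--Wold theorem of Cuesta-Albertos, Fraiman and Ransford \cite{CFR}, one random direction almost surely distinguishes a law satisfying Carleman's condition from any other fixed law. This is enough when there are finitely many candidate axes, as happens when the covariance matrix has distinct eigenvalues \cite{CCFH}. In general there is a continuum of candidates, each with its own null set of misleading directions.

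Cholaquidis, Fraiman, Hern\'andez-Banadik and Nagy \cite[Theorem~1]{CFHN} proved that, in the plane, two random directions exclude all false axes at once. Their proof uses a characterization of spherical laws to show that finitely many axes survive the first projection, and applies the theorem of \cite{CFR} to each false survivor. It then establishes that the set of bad pairs of directions is Borel and integrates its sections. The finiteness step fails for $d>2$, and they conjectured that $d$ directions suffice in $\RR^d$.

We replace these steps by an elementary lemma on polynomials. The moments of the distribution generate a countable field $K$, and two random slopes are almost surely algebraically independent over $K$. A false axis that passed both projections would make both slopes roots of a nonzero polynomial whose coefficients involve only one further number, the slope of the axis. This is impossible. Counting parameters in the same way proves the conjecture, which to our knowledge had remained open.

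The ingredients have precedents. Comparing two laws through the polynomials formed by their projected moments is the method of \cite{CFR}. The principle that $r+1$ generic evaluations detect every nonzero member of an $r$-parameter family of functions appears in Sontag \cite[Theorem~1]{Sontag}; see also \cite{Amir,GGU}. Our identification theorems could be deduced by applying that principle to the moment polynomials. Those works rely on the dimension theory of analytic or algebraic sets, and we do not use their results. The device of testing at algebraically independent points and counting transcendence degrees comes from algebraic complexity theory, in particular from the work of Koiran; see \cite{Koiran} and \cite[Section~4.3]{BC}. Our contribution is to apply it over the field of moments.

Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:theory} contains the planar proof (Theorem~\ref{thm:plane}), its extension to $\RR^d$ (Theorem~\ref{thm:general}), and an example showing that $d$ directions are needed. Section~\ref{sec:estimator} derives consistency of the estimator of \cite{CFHN} (Theorem~\ref{thm:consistency} and Corollary~\ref{cor:consistency}).

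\section{Setup and motivation}\label{sec:setup}

Throughout, $X$ is a random vector in $\RR^d$ with $d\geq2$, and $\nu$ is the uniform probability on the unit sphere $\Sd$. Axes pass through the origin; for symmetry about the mean, replace $X$ by $X-\E(X)$. Following \cite{CFHN}, put $R_u=2uu\tr-\I_d$ for $u\in\Sd$ and, for $\mathfrak H=\{h_1,\dots,h_k\}\subset\Sd$,
\begin{align*}
\U&=\{u\in\Sd: X\eqd R_uX\},\\
\UH&=\{u\in\Sd: h_j\tr X\eqd h_j\tr R_uX,\ j=1,\dots,k\}.
\end{align*}
Thus $\U$ consists of the true axes and $\UH$ of the axes accepted by the chosen projections. Clearly $\U\subseteq\UH$, and the problem is the reverse inclusion.

\begin{definition}
The vector $X$ satisfies Carleman's condition if $\E\|X\|^m<\infty$ for all $m\geq1$ and $\sum_{m\geq1}(\E\|X\|^m)^{-1/m}=\infty$.
\end{definition}

Carleman's theorem \cite{Carleman} states that the law of a real variable $Y$ with finite moments is determined by them if $\sum_{m\geq1}(\E Y^{2m})^{-1/(2m)}=\infty$. Under Carleman's condition it applies to every projection $z\tr X$. Indeed, the terms of the series in the definition are non-increasing, so its even terms have infinite sum, and $|z\tr X|\leq\|z\|\,\|X\|$.

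For $s\in\RR^{d-1}$, write $z(s)=(1,s\tr)\tr\in\RR^d$. We call $s$ the \emph{slope} of any nonzero multiple of $z(s)$. A direction drawn from $\nu$ has a slope almost surely, and this slope has a density, the Cauchy density on $\RR^{d-1}$. When $X$ has moments of all orders, define
\begin{equation}\label{eq:q}
q_{m,u}(s)=\E\bigl[(z(s)\tr R_uX)^m\bigr]-\E\bigl[(z(s)\tr X)^m\bigr],\qquad m\geq1.
\end{equation}
Expanding the powers shows that $q_{m,u}$ is a polynomial in $s$, whose coefficients are integer polynomials in the entries of $R_u$ and the mixed moments of $X$. If $u\in\UH$, it vanishes at the slope of every $h_j$.

We also recall some terminology. For a subfield $K\subseteq\RR$, the field generated by $K$ and the numbers $a_1,\dots,a_r$ is denoted by $K(a_1,\dots,a_r)$. These numbers are \emph{algebraically independent} over $K$ if no nonzero polynomial with coefficients in $K$ vanishes at $(a_1,\dots,a_r)$. A number is \emph{algebraic} over $K$ if it is a root of a nonzero polynomial with coefficients in $K$. The only fact about fields needed in the plane is transitivity: if $a$ is algebraic over a field $L$ and $b$ is algebraic over $L(a)$, then $b$ is algebraic over $L$ \cite[Section~V.1]{Hungerford}.

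\section{Theoretical results}\label{sec:theory}

\subsection{Planar identification under Carleman's condition}

The following is \cite[Theorem~1]{CFHN}, except that spherical laws need not be excluded.

\begin{theorem}\label{thm:plane}
Suppose that $X\in\RR^2$ satisfies Carleman's condition, and let $\mathfrak H=\{h_1,h_2\}$ consist of two independent directions drawn from $\nu$. Then $\UH=\U$ almost surely.
\end{theorem}

We use two lemmas. The first is the classical moment argument and holds in any dimension.

\begin{lemma}\label{lem:moments}
Suppose that $X\in\RR^d$ satisfies Carleman's condition. If $q_{m,u}\equiv0$ for every $m\geq1$, then $u\in\U$.
\end{lemma}

\begin{proof}
For each $s$, the variables $z(s)\tr X$ and $z(s)\tr R_uX$ have the same moments, hence the same law. The characteristic functions of $X$ and $R_uX$ therefore agree at all multiples of the vectors $z(s)$. These points are dense in $\RR^d$, so the two functions coincide by continuity.
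\end{proof}

\begin{lemma}\label{lem:roots}
Let $s_1,s_2\in\RR$ be algebraically independent over a field $K\subseteq\RR$, and let $t\in\RR$ be arbitrary. If a polynomial $f$ with coefficients in $K(t)$ vanishes at $s_1$ and at $s_2$, then $f\equiv0$.
\end{lemma}

\begin{proof}
Suppose that $f\not\equiv0$. After clearing denominators, $f(y)=Q(t,y)$ for some nonzero $Q\in K[x,y]$. Since $s_1$ is not algebraic over $K$, the polynomial $Q(\cdot,s_1)$ is nonzero. It vanishes at $t$, so $t$ is algebraic over $K(s_1)$. As a root of $f$, the number $s_2$ is algebraic over $K(s_1,t)$, hence over $K(s_1)$. This contradicts algebraic independence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Let $K\subset\RR$ be the field generated by the mixed moments of $X$. It is countable, so there are countably many nonzero polynomials in $K[x,y]$, and each vanishes on a Lebesgue null set. The slopes $s_1,s_2$ of $h_1,h_2$ have a joint density, and are therefore almost surely algebraically independent over $K$. Fix such a realization.

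Let $u\in\UH$. If $u$ has slope $t$, then
\[
R_u=\frac1{1+t^2}\begin{pmatrix}1-t^2&2t\\2t&t^2-1\end{pmatrix};
\]
if $u$ is vertical, then $R_u=\operatorname{diag}(-1,1)$ and we take $t=0$. In both cases every $q_{m,u}$ has coefficients in $K(t)$ and vanishes at $s_1$ and $s_2$. Lemma~\ref{lem:roots} gives $q_{m,u}\equiv0$ for all $m$, and Lemma~\ref{lem:moments} gives $u\in\U$.
\end{proof}

The exceptional set of slopes is a countable union of zero sets of polynomials, and it is specified before any axis is considered. This is why the proof needs no characterization of spherical laws, no sharp Cram\'er--Wold theorem, and no measurability argument for the set of bad pairs.

\begin{remark}
The proof also supplies deterministic directions. By the Lindemann--Weierstrass theorem \cite[Theorem~1.4]{Baker}, exponentials of distinct algebraic numbers are linearly independent over $\mathbb Q$. Hence $e$ and $e^{\sqrt2}$ are algebraically independent over $\mathbb Q$, and the directions with these two slopes identify the axes of every planar law with rational mixed moments that satisfies Carleman's condition.
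\end{remark}

\subsection{Identification in arbitrary dimension}

Lemma~\ref{lem:roots} says that one parameter cannot account for two independent numbers. In higher dimensions we express this count through the transcendence degree $\trdeg(L/K)$, the largest number of elements of a field $L\supseteq K$ that are algebraically independent over $K$. We use two standard properties \cite[Section~VI.1]{Hungerford}. Transcendence degrees add along a tower of fields. Moreover, every generating set contains a transcendence basis, so adjoining $r$ numbers that satisfy a nonzero polynomial equation over the current field adds at most $r-1$ to the transcendence degree.

\begin{theorem}\label{thm:general}
Suppose that $X\in\RR^d$, $d\geq2$, satisfies Carleman's condition, and let $\mathfrak H$ consist of $k\geq d$ independent directions drawn from $\nu$. Then $\UH=\U$ almost surely.
\end{theorem}

\begin{proof}
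Additional directions can only shrink $\UH$, so we take $k=d$. Let $K$ be the countable field generated by the mixed moments of $X$, and let $s_1,\dots,s_d\in\RR^{d-1}$ be the slopes of the directions. As before, their $d(d-1)$ coordinates are almost surely algebraically independent over $K$. Fix such a realization and suppose that $u\in\UH\setminus\U$.

By Lemma~\ref{lem:moments}, some $q_{m,u}$ is nonzero. Adjoin to $K$ the coordinates of $u,s_1,\dots,s_d$, in this order. The $d$ coordinates of $u$ satisfy $\|u\|^2=1$, so they add at most $d-1$ to the transcendence degree. The resulting field contains the coefficients of $q_{m,u}$. The $d-1$ coordinates of each $s_j$ satisfy $q_{m,u}(s_j)=0$, so they add at most $d-2$. Consequently,
\[
d(d-1)\leq\trdeg\bigl(K(u,s_1,\dots,s_d)/K\bigr)\leq(d-1)+d(d-2).
\]
The right-hand side equals $d(d-1)-1$, a contradiction.
\end{proof}

\subsection{A counterexample with fewer projections}

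As noted in \cite[Section~2]{CFHN}, if $X\eqd-X$, then a direction accepts every axis orthogonal to it. This shows that the bound $k\geq d$ cannot be lowered.

Let $X$ be centered Gaussian with covariance $\Sigma=\operatorname{diag}(1,2,\dots,d)$. Then $u\in\U$ exactly when $R_u$ commutes with $\Sigma$, that is, when $u$ spans a coordinate axis. If $1\leq k<d$, choose a unit vector $u$ orthogonal to $h_1,\dots,h_k$. We have $h_j\tr R_uX=-h_j\tr X\eqd h_j\tr X$ for every $j$, so $u\in\UH$. Almost surely $h_1$ has no zero coordinate, and then $u$ does not span a coordinate axis. Thus $\UH\neq\U$ with probability one.

\section{The plug-in estimator}\label{sec:estimator}

Let $X_1,X_2,\dots$ be independent copies of $X$, with law $P$. For $w\in\Sd$, let $F_w$ be the distribution function of $w\tr X$. Let $F^{(1)}_{n,w}$ and $F^{(2)}_{n,w}$ be its empirical versions, computed from $X_1,\dots,X_{\lfloor n/2\rfloor}$ and from $X_{\lfloor n/2\rfloor+1},\dots,X_n$, respectively. The population and sample criteria of \cite{CFHN} are
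\[
g(u)=\frac1k\sum_{j=1}^k\|F_{h_j}-F_{R_uh_j}\|_\infty,\qquad
\widehat g_n(u)=\frac1k\sum_{j=1}^k\bigl\|F^{(1)}_{n,h_j}-F^{(2)}_{n,R_uh_j}\bigr\|_\infty,
\]
so that $\UH=\{g=0\}$. Their estimator is
\[
\U_n=\{u\in\Sd:\widehat g_n(u)<\epsilon_n\},\qquad \epsilon_n=\frac{\log n}{\sqrt n}.
\]

For absolutely continuous $P$, the next statement is \cite[Theorem~2]{CFHN}. We follow the outline of that proof, but use uniqueness of weak limits in place of continuity of $g$, which removes the assumption on $P$. We write $d_H$ for the Hausdorff distance.

\begin{theorem}\label{thm:consistency}
Let $P$ be any distribution on $\RR^d$. Almost surely, for every finite nonempty $\mathfrak H\subset\Sd$:
\begin{itemize}
\item[(i)] $d_H(\U_n,\UH)\to0$ if $\UH$ is nonempty;
\item[(ii)] $\U_n$ is eventually empty if $\UH$ is empty.
\end{itemize}
\end{theorem}

\begin{proof}
The Vapnik--Chervonenkis inequality for closed half-spaces $H\subset\RR^d$ \cite[Theorem~12.5 and Chapter~13]{DGL} states that the empirical measure $P_N$ of $N$ independent observations satisfies
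\[
\p\Bigl(\sup_H|P_N(H)-P(H)|>\delta\Bigr)\leq8(N+1)^{d+1}e^{-N\delta^2/32},\qquad\delta>0.
\]
Apply it to both subsamples with $\delta=\epsilon_n/3$. Their sizes lie between $n/3$ and $n$ for $n\geq2$, so the bounds are summable in $n$. By the Borel--Cantelli lemma, on an event of probability one that does not depend on $\mathfrak H$, we eventually have $\|\widehat g_n-g\|_\infty\leq2\epsilon_n/3$, and hence
\begin{equation}\label{eq:sandwich}
\UH\subseteq\U_n\subseteq\{g\leq2\epsilon_n\}.
\end{equation}

If $u_\ell\to u$ and $g(u_\ell)\to0$, then each sequence $h_j\tr R_{u_\ell}X$ converges in law both to $h_j\tr R_uX$ and to $h_j\tr X$, so $u\in\UH$. By compactness of $\Sd$, every open set $V\supseteq\UH$ therefore contains $\{g\leq2\epsilon_n\}$ for large $n$. In view of~\eqref{eq:sandwich}, arbitrarily small neighborhoods $V$ of $\UH$ give (i), and $V=\emptyset$ gives (ii).
\end{proof}

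\begin{corollary}\label{cor:consistency}
Under the assumptions of Theorem~\ref{thm:general}, almost surely, $d_H(\U_n,\U)\to0$ if $\U$ is nonempty, and $\U_n$ is eventually empty otherwise.
\end{corollary}

\begin{proof}
Intersect the events of probability one given by Theorems~\ref{thm:general} and~\ref{thm:consistency}.
\end{proof}

For $d=2$ and absolutely continuous $P$, this is \cite[Corollary~2]{CFHN}.

\begin{thebibliography}{99}

\bibitem{Amir}
Amir, T., Gortler, S.~J., Avni, I., Ravina, R., and Dym, N. (2023).
Neural injective functions for multisets, measures and graphs via a finite witness theorem.
arXiv:2306.06529.

\bibitem{Baker}
Baker, A. (1975).
\emph{Transcendental Number Theory}.
Cambridge University Press.

\bibitem{BC}
B\"urgisser, P. and Cucker, F. (2003).
Counting complexity classes for numeric computations II: algebraic and semialgebraic sets.
arXiv:cs/0312007.

\bibitem{Carleman}
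Carleman, T. (1922).
Sur le probl\`eme des moments.
\emph{C. R. Acad. Sci. Paris}, 174:1680--1682.

\bibitem{CCFH}
Cholaquidis, A., Cuesta-Albertos, J., Fraiman, R., and Hern\'andez-Banadik, M. (2026).
Testing invariance under parameterized group actions.
arXiv:2604.09317.

\bibitem{CFHN}
Cholaquidis, A., Fraiman, R., Hern\'andez-Banadik, M., and Nagy, S. (2025).
Estimating axial symmetry using random projections.
arXiv:2512.21417.

\bibitem{CFR}
Cuesta-Albertos, J.~A., Fraiman, R., and Ransford, T. (2007).
A sharp form of the Cram\'er--Wold theorem.
\emph{J. Theoret. Probab.}, 20:201--209.

\bibitem{DGL}
Devroye, L., Gy\"orfi, L., and Lugosi, G. (1996).
\emph{A Probabilistic Theory of Pattern Recognition}.
Springer, New York.

\bibitem{GGU}
Gesmundo, F., Grosdos, A., and Uschmajew, A. (2025).
Identifiability through special linear measurements.
arXiv:2505.24328.

\bibitem{Hogeweg}
Hogeweg, L., S\'anchez, C.~I., Maduskar, P., Philipsen, R., and van Ginneken, B. (2017).
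Fast and effective quantification of symmetry in medical images for pathology detection: application to chest radiography.
\emph{Med. Phys.}, 44:2242--2256.

\bibitem{Hungerford}
Hungerford, T.~W. (1980).
\emph{Algebra}.
Graduate Texts in Mathematics 73. Springer, New York.

\bibitem{Koiran}
Koiran, P. (1997).
Elimination of constants from machines over algebraically closed fields.
\emph{J. Complexity}, 13:65--82.

\bibitem{Serfling}
Serfling, R.~J. (2006).
Multivariate symmetry and asymmetry.
In \emph{Encyclopedia of Statistical Sciences}, 2nd edition. Wiley.

\bibitem{Sontag}
Sontag, E.~D. (1996).
Critical points for least-squares problems involving certain analytic functions, with applications to sigmoidal nets.
\emph{Adv. Comput. Math.}, 5:245--268.

\end{thebibliography}

\end{document}
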